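# No Learning Rate Schedule Replaces Weight Decay: A Learnability Separation for SGD on Convex Losses of Softmax Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory supports the use of weight decay in nonconvex Stochastic Gradient Descent (SGD) by comparing upper bounds. This leaves open whether a better learning rate schedule or an earlier stop would do equally well. We show that they may fail entirely. We study models whose weights pass through softmax blocks of fixed size $K\ge3$ and then through a bounded, Lipschitz, smooth convex loss. With $n$ samples, SGD with weight decay has expected excess risk $\mathcal O((1+\|w^*\|^2)n^{-1/(6K)})$ relative to any $w^*$, averaged over its iterates. The bound holds in every dimension and for every sufficiently long run. For $K=3$ and every $n$, we construct a problem in this class, with $\|w^*\|=\mathcal O(1)$, on which SGD without weight decay has constant excess risk at every iterate. With high probability, this holds simultaneously for all nonnegative learning rates, all mini-batches and all initializations in a fixed cube, even if they are chosen in hindsight. This problem has dimension exponential in $n$. For learning rates that are fixed in advance and polynomially bounded, dimension $\mathcal O(n)$ suffices for a lower bound in expectation. SignSGD with momentum, started at zero, also fails on the first problem, with or without weight decay.

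## 1. Introduction

Given a dataset $S=\{\xi_1,\dots,\xi_n\}$ drawn i.i.d. from a distribution $\mathcal D$, training addresses the empirical problem

$$\min_{w}\ f_S(w):=\frac1n\sum_{i=1}^n f(w;\xi_i).\tag{1}$$

Its purpose is to make the population risk $f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$ small. We ask whether weight decay can be indispensable for this purpose.

### 1.1. SGD with Weight Decay

Algorithm 1 states SGD with weight decay (SGDW).

> **Algorithm 1** SGD with Weight Decay (SGDW)
>
> **Require:** learning rate $\gamma>0$, decay coefficient $\lambda>0$, and $\alpha=1-\gamma\lambda$
>
> **Initialization:** $w^1=0$
>
> **for** $t=1,2,\dots$
>
> **step 1:** draw $i_t$ uniformly from $[n]$ and set $g^t=\nabla f(w^t;\xi_{i_t})$
>
> **step 2:** set $w^{t+1}=\alpha w^t-\gamma g^t$
>
> **end for**

Sun et al. [18] analyze SGDW on smooth nonconvex losses. They obtain no gain in convergence. They also report that their bound on the population gradient norm improves from $n^{-1/6}$ to $n^{-1/4}$, provided the gradient stays away from being parallel to the weights.

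Three issues remain. First, a gap between two upper bounds does not show that one algorithm is better. Second, the improved bound takes $\lambda$ at least as large as the smoothness constant, which makes the regularized objective convex. Third, a small gradient does not imply a small risk.

The underlying question is whether SGDW can learn something that SGD cannot learn under any tuning. For Lipschitz losses that are convex in $w$, it cannot. One pass of plain SGD already has excess risk $\mathcal O(B/\sqrt n)$ relative to all weights of norm at most $B$ [15]. We show that the answer changes once the weights pass through a softmax.

### 1.2. Our Contributions

We consider losses $f(w;\xi)=h(\sigma(w);\xi)$, where $\sigma$ applies a softmax to each block of $K\geq3$ weights and $h$ is bounded, convex, Lipschitz and smooth. The upper bounds hold for every fixed $K$. The lower bounds use $K=3$ and a comparator of constant norm.

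- **Convergence.** SGDW reduces the excess training loss at a polynomial rate that does not depend on the dimension (Theorem 1). Without weight decay, constant accuracy on $m$ blocks can require the learning rates to sum to $\exp(\Omega(m^{1/6}))$ (Theorem 2).
- **Generalization with weight decay.** With $\lambda=n^{-1/6}$, SGDW has a dimension-free excess risk bound that does not deteriorate with training time (Theorem 3).
- **Failure without weight decay.** For every $n$, there is a problem of dimension $\mathcal O(n2^n)$ on which, with high probability, SGD started near zero has constant excess risk at every iterate. No choice of learning rates, mini-batches or stopping time avoids this (Theorem 4). For preset, polynomially bounded learning rates, a lower bound in expectation holds in dimension $\mathcal O(n)$ (Theorem 5).
- **Sign-based algorithms.** On the problem of Theorem 4, SignSGD with momentum fails from zero initialization under every weight decay schedule (Theorem 6).

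Theorems 3 and 4 together are the main result. In the worst case over dimension, the sample complexity of SGDW on this class is polynomial, while that of SGD is infinite.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $[n]=\{1,\dots,n\}$. The probability simplex in $\mathbb R^K$ is $\Delta$, and $\bar x=\sigma(0)$ is the uniform point of one block or of all blocks. A vector is *centered* if each of its blocks sums to zero. The positive constants $c,C$, and those hidden in $\mathcal O(\cdot)$, depend only on $K$ and may change between lines. All proofs are in the appendices.

## 2. Additional Related Works

**Weight Decay.** The effect of weight decay on generalization has been studied since [8], and its role in modern training is examined in [4, 11]. Wei et al. [20] prove a polynomial separation in sample complexity between a regularized network and its tangent kernel. That comparison is with a kernel method, rather than with every tuning of unregularized SGD. For softmax bandits, Aniţa and Turinici [3] prove convergence when the decay coefficient is large enough to make the objective strongly concave.

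**Generalization of Gradient Methods.** Stability bounds for nonconvex SGD appear in [7, 9], and [18] builds on [9]. These bounds grow with the number of iterations. In stochastic convex optimization, empirical risk minimizers can fail [17], full-batch descent can be worse than SGD [2], and additional passes can cause overfitting [19]. In each of these settings, suitably tuned SGD succeeds without regularization. Sekhari et al. [16] give problems on which SGD succeeds and regularized empirical risk minimization fails. To our knowledge, no earlier result exhibits a class that SGDW learns and that SGD fails to learn under every schedule. One component of our construction is the device of [17]: a coordinate that no training example penalizes, together with a small tilt.

**Softmax Parameterization.** Agarwal et al. [1] show that approximate stationary points of a log-barrier objective are nearly optimal policies. Lemma 1 follows this strategy, but uses the Euclidean penalty and has no dependence on the number of blocks. The hidden convexity framework of [5] needs a parameterization with a Lipschitz inverse, which softmax lacks.

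Slow escape from saturation is studied in [12]. The closest lower bound is that of Li et al. [10]. They construct a three-action Markov decision process in which delays grow superlinearly along a chain, and we take the idea of such a chain from them. Their objective is not convex in the policy, their learning rate is a small constant, and the distance to a solution is not controlled. Our chain is convex in the softmax outputs, works for arbitrary nonnegative learning rates, and has a minimizer of constant norm however long the chain is. Covering large learning rates matters because they remove slow convergence in other softmax problems [13].

## 3. Weight Decay Accelerates SGD

### 3.1. Assumptions for Convergence Analysis

Fix $K\ge3$. The weights $w=(w_1,\dots,w_m)$ consist of $m$ blocks in $\mathbb R^K$, and

$$f(w;\xi)=h(\sigma(w);\xi),\qquad \sigma(w)_{ia}=\frac{e^{w_{ia}}}{\sum_{b=1}^Ke^{w_{ib}}}.$$

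Trainable mixture weights and input-independent gates have this form. We write $h_S$ and $h$ for the empirical and population averages of $h(\cdot;\xi)$.

**Assumption 1** *For every $\xi$, the function $h(\cdot;\xi)$ is convex on $\Delta^m$ and takes values in $[0,1]$ there.*

**Assumption 2** *For every $\xi$, the function $h(\cdot;\xi)$ is differentiable. For all $x,x'\in\Delta^m$,*

$$\|\nabla h(x;\xi)\|\le1,\qquad \|\nabla h(x;\xi)-\nabla h(x';\xi)\|\le\|x-x'\|.$$

The loss $f(\cdot;\xi)$ is generally nonconvex. Its gradient has norm at most $1$ and is $4$-Lipschitz (Appendix A). Hence the smoothness, variance and bounded gradient assumptions of [18] hold with absolute constants.

Our lower bounds apply to the following family of runs.

**Definition 1** *A **decay-free trajectory** on $S$ is any sequence with $\|w^1\|_\infty\le1/4$ and*

$$w^{t+1}=w^t-\gamma_tg^t,\qquad \gamma_t\ge0,\qquad g^t\in\operatorname{conv}\{\nabla f(w^t;\xi_i):i\in[n]\}.$$

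This covers sampling with or without replacement and every batch size. It also covers norm clipping, gradient normalization, line search and every other rule for choosing a nonnegative scalar learning rate.

### 3.2. Main Convergence Results

Weight decay makes approximate stationarity a certificate of small training loss.

**Lemma 1** *Let Assumptions 1 and 2 hold and let $0<\lambda\le1$. If $w$ is centered and $\|\nabla f_S(w)+\lambda w\|\le\lambda$, then $\|w\|^2\le C/\lambda$ and, for every $w^*$,*

$$f_S(w)-f_S(w^*)\le C(1+\|w^*\|^2)\lambda^{1/K}.$$

The lemma uses the relation $\nabla f_S(w)\approx-\lambda w$. Thus the alignment of gradient and weights, which [18] must exclude, is what drives our guarantee.

**Theorem 1** *Let Assumptions 1 and 2 hold. Run SGDW on any dataset $S$ with $\gamma=1/(5\sqrt T)$ and $\lambda=T^{-K/(4K+2)}$. Then, for every $w^*$,*

$$\frac1T\sum_{t=1}^T\mathbb Ef_S(w^t)-f_S(w^*)\le C(1+\|w^*\|^2)\,T^{-1/(4K+2)}.$$

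Without weight decay, the required total learning rate cannot be bounded independently of the dimension, even with exact gradients.

**Theorem 2** *Let $K=3$. There is an absolute constant $B$ with the following property. For every $M\ge2$, there is a single-example problem with $m=\mathcal O(\log^6M)$ that satisfies Assumptions 1 and 2 and has a global minimizer $w^*$ with $\|w^*\|\le B$. Every decay-free trajectory on this problem satisfies*

$$f_S(w^t)-f_S(w^*)\ge\frac1{16}\qquad\text{whenever}\qquad\sum_{s<t}\gamma_s\le M.$$

In this problem, all but a constant number of blocks are already optimal at $w=0$. While gradient descent works on one group of blocks, a small side effect saturates the next group. That group then takes superlinearly longer to recover, and in the meantime it saturates another. The loss stays high throughout. Theorem 1 shows that weight decay interrupts this process, however many groups there are.

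These results do not conflict with the convergence analysis of [18], which measures the gradient norm. A saturated model can have a tiny gradient and a large loss.

## 4. Weight Decay Is Needed for Generalization

### 4.1. Setup for Generalization Analysis

For small $\lambda$, the objective $f_S+\frac\lambda2\|\cdot\|^2$ need not be convex, so the usual stability argument for regularized minimizers does not apply. We show directly that all its approximate stationary points generalize.

**Lemma 2** *Let Assumptions 1 and 2 hold, and let $0<\lambda\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, every centered $w$ with $\|\nabla f_S(w)+\lambda w\|\le\lambda^2$ satisfies*

$$|f(w)-f_S(w)|+\|\nabla f(w)-\nabla f_S(w)\|\le C\left(\sqrt\lambda+\sqrt{\frac{\lambda^{-3}\log(1/\lambda)+\log(1/\delta)}{\lambda^2n}}\right).$$

The bound does not depend on $m$, even logarithmically. The proof constructs a finite set of test points from the population alone. The size of this set depends only on $\lambda$ and $K$, and the output $\sigma(w)$ of every such stationary point lies near one of its members.

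### 4.2. Main Results for Generalization

**Theorem 3** *Let Assumptions 1 and 2 hold and let $n\ge64$. Run SGDW with $\lambda=n^{-1/6}$ and any $0<\gamma\le1/n$. Then, for every $T\ge n/\gamma$ and every fixed $w^*$,*

$$\frac1T\sum_{t=1}^T\mathbb Ef(w^t)-f(w^*)\le C(1+\|w^*\|^2)\,n^{-1/(6K)}.$$

SGDW therefore needs no early stopping, and its parameters depend only on $n$. Without weight decay, even the best stopping time does not help.

**Theorem 4** *Let $K=3$ and let $B$ be as in Theorem 2. For every $n$, there are a loss satisfying Assumptions 1 and 2 with $m=\mathcal O(n2^n)$, a distribution $\mathcal D$, and a point $w^*$ with $\|w^*\|\le B$ such that the following holds. With probability at least $1-e^{-n}$ over $S$, every decay-free trajectory on $S$ satisfies*

$$\inf_{t\ge1}f(w^t)-f(w^*)\ge\frac1{1200}.$$

The event in Theorem 4 depends only on $S$. The initialization, learning rates, mini-batches and stopping time may therefore be chosen with full knowledge of $S$ and $\mathcal D$. On the same problems, SGDW has excess risk $\mathcal O(n^{-1/18})$.

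The proof combines two effects. While the total learning rate is below a threshold, the model underfits by Theorem 2. Once the total passes the threshold, the model has overfitted irreversibly.

A much smaller dimension suffices when the schedule is fixed in advance.

**Theorem 5** *Let $K=3$, $n\ge2$ and $\Gamma\ge1$. There is a problem with $m=n+\mathcal O(\log^6(n\Gamma))$ that satisfies Assumptions 1 and 2 and has a population minimizer $w^*$ with $\|w^*\|\le B$, for which the following holds. For every deterministic schedule $\gamma_t\in[0,\Gamma]$ and every fixed $w^1$ with $\|w^1\|_\infty\le1/4$, single-example SGD with replacement and without weight decay satisfies*

$$\mathbb E\Big[\inf_{t\ge1}f(w^t)\Big]-f(w^*)\ge\frac1{2000}.$$

## 5. Extension to Sign-Based Algorithms

A comparison of upper bounds in [18] suggests that SGDW generalizes better than SignSGD with weight decay (SignSGDW). We prove such an advantage on our class, allowing all the parameters of SignSGDW to vary with time.

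> **Algorithm 2** SignSGD with Weight Decay (SignSGDW)
>
> **Require:** $\gamma_t\ge0$, $\alpha_t\in[0,1]$ and $\theta_t\in[0,1)$
>
> **Initialization:** $w^1=0$ and $\boldsymbol m^0=0$
>
> **for** $t=1,2,\dots$
>
> **step 1:** choose $g^t\in\operatorname{conv}\{\nabla f(w^t;\xi_i):i\in[n]\}$
>
> **step 2:** set $\boldsymbol m^t=\theta_t\boldsymbol m^{t-1}+(1-\theta_t)g^t$
>
> **step 3:** set $w^{t+1}=\alpha_tw^t-\gamma_t\operatorname{Sign}(\boldsymbol m^t)$
>
> **end for**

**Theorem 6** *On the problem of Theorem 4, with probability at least $1-e^{-n}$ over $S$, every run of Algorithm 2 satisfies*

$$\inf_{t\ge1}f(w^t)-f(w^*)\ge\frac1{1200}.$$

The sign operation gives a tiny harmful gradient the same speed as a useful one. Any decay that holds back the harmful movement also holds back the useful movement.

## 6. Conclusion

On bounded, Lipschitz, smooth convex losses of three-way softmax outputs, SGDW learns at a dimension-free polynomial rate. SGD without weight decay has no dimension-free guarantee under any learning rate schedule or stopping rule. Neither does SignSGD, with or without weight decay.

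The separation is a worst-case, asymptotic statement. We have not optimized the exponents, and our constant $B=2^{154}$ is very large. The lower bounds concern individual iterates and do not cover iterate averaging, heavy-ball momentum or Adam. The upper bounds treat each logit as a free parameter, and we do not know whether they extend to networks with shared weights.

## Appendix A. Proofs of Lemma 1 and Theorem 1

The Jacobian of one softmax block is $J(x)=\operatorname{diag}(x)-xx^\top$. On $\Delta$, in operator norm, it satisfies $\|J(x)\|\le1$ and $\|J(x)-J(x')\|\le3\|x-x'\|$. The full Jacobian is block diagonal. Hence $\sigma$ is $1$-Lipschitz, $\|\nabla f(w;\xi)\|\le1$, and $\nabla f(\cdot;\xi)$ is $4$-Lipschitz. Since $\mathbf 1^\top J(x)=0$, all gradients of $f(\cdot;\xi)$ and all SGDW iterates are centered.

**Lemma 3** *Let $0<\lambda\le1$. Let $w\in\mathbb R^K$ be centered, let $x=\sigma(w)$, and let $\|v\|_\infty\le1$. Suppose that $r:=J(x)v+\lambda w$ satisfies $\|r\|_\infty\le\lambda$. Then the following hold for $u\in\Delta$.*

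*(a) $\langle v,x-u\rangle\le C\lambda^{1/K}$.*

*(b) If $\|u-\bar x\|\le1/(2K)$, then*

$$\langle v,x-u\rangle\le-\frac{\lambda\|w\|^2}{8K^2}+C\Big(\lambda\|u-\bar x\|^2+\frac{\|r\|^2}\lambda\Big).$$

*Proof.* Put $A_a=\langle v,x\rangle-v_a$ and $Z=\sum_ae^{w_a}\geq1$. Then $|A_a|\le2$, and

$$\langle v,x-u\rangle=\sum_au_aA_a,\qquad A_a=\frac{\lambda w_a-r_a}{x_a}=Ze^{-w_a}(\lambda w_a-r_a).\tag{2}$$

(a) Let $\rho=\lambda Z$. By (2), $A_a\le\rho e^{-w_a}(w_a+1)\le\rho$, so it suffices to bound $\rho$.

If $w_a\le-2$, then $2\ge-A_a\ge\rho e^{-w_a}$. Thus $e^{-w_a}\le\max\{e^2,2/\rho\}$ for every $a$. Since $w$ is centered, $e^{w_a}=\prod_{b\ne a}e^{-w_b}$. Therefore

$$\rho\le\lambda K\max\{e^2,2/\rho\}^{K-1}.$$

Whichever term attains the maximum, this gives $\rho\le C\lambda^{1/K}$.

(b) Both $w$ and $r$ are centered, so (2) gives

$$Z^{-1}\langle v,x-u\rangle\le\langle u-\bar x,\lambda w-r\rangle+\sum_au_a|e^{-w_a}-1|\,\big(|r_a|-\lambda|w_a|\big).$$

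Split $\lambda|w_a|$ into two halves. The quantity $|e^{-w_a}-1|(|r_a|-\lambda|w_a|/2)$ is positive only if $|w_a|<2|r_a|/\lambda\le2$. In that case it is at most $e^2|w_a||r_a|\le2e^2r_a^2/\lambda$.

For the other half, we use $u_a\ge1/(2K)$ and the bound $|e^{-w_a}-1|\ge|w_a|$ for $w_a<0$. Centering implies

$$\sum_{w_a>0}w_a^2\le\Big(\sum_{w_a<0}|w_a|\Big)^2\le(K-1)\sum_{w_a<0}w_a^2.$$

Hence this half contributes at most $-\lambda\|w\|^2/(4K^2)$. Young's inequality now yields

$$Z^{-1}\langle v,x-u\rangle\le-\frac{\lambda\|w\|^2}{8K^2}+C\Big(\lambda\|u-\bar x\|^2+\frac{\|r\|^2}\lambda\Big).$$

If the right side is nonpositive, the claim follows from $Z\ge1$. Otherwise, since the bracket is at most $(1+K)\lambda$, we have $\|w\|\le C$ and thus $1\le Z\le C$. Multiplying by $Z$ proves the claim. ∎

**Proof of Lemma 1.** Let $x=\sigma(w)$, $u=\sigma(w^*)$ and $r=\nabla f_S(w)+\lambda w$. By convexity,

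$$h_S(x)-h_S(u)\le\sum_{i=1}^m\langle\nabla_ih_S(x),x_i-u_i\rangle.$$

Since $\|u_i-\bar x\|\le\|w_i^*\|$, at most $4K^2\|w^*\|^2$ blocks have $\|u_i-\bar x\|>1/(2K)$. Apply Lemma 3(a) to those blocks and Lemma 3(b) to the rest. The sum is at most

$$C\|w^*\|^2\lambda^{1/K}+C\big(\lambda\|w^*\|^2+\|r\|^2/\lambda\big),$$

which proves the loss bound. Taking $u=\bar x$ and applying Lemma 3(b) to every block gives $-1\le-\lambda\|w\|^2/(8K^2)+C\lambda$. This proves the norm bound. ∎

**Proof of Theorem 1.** SGDW is SGD on $F=f_S+\frac\lambda2\|\cdot\|^2$. This function is nonnegative, has a $5$-Lipschitz gradient, and satisfies $F(0)\le1$. The gradient noise has variance at most $1$. For $\gamma\le1/5$, the standard descent estimate [6] is

$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac\gamma2\mathbb E\|\nabla F(w^t)\|^2+\frac52\gamma^2.$$

Summing over $t$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f_S(w^t)+\lambda w^t\|^2\le\frac2{\gamma T}+5\gamma.\tag{3}$$

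Choose $t$ uniformly from $[T]$. By Markov's inequality, the hypothesis of Lemma 1 fails with probability at most $11/(\lambda^2\sqrt T)=11\lambda^{1/K}$. On that event the excess loss is at most $1$. On its complement Lemma 1 applies. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Call block $i$ of $w$ *large* if $\|w_i\|>\lambda$, and *small* otherwise. By Lemma 1, every $w$ under consideration has at most $N:=\lceil C\lambda^{-3}\rceil$ large blocks.

*Step 1: test points that do not depend on $S$.* Set $\mu=K^2\lambda$. For $z\in\mathbb R^{mK}$, define

$$x(z)=\arg\min_{x\in\Delta^m}\Big\{h(x)+\frac\mu2\|x-\bar x-z\|^2\Big\},\qquad y(z)=x(z)-\bar x.$$

Comparing the minimum with the value at $\bar x$ gives $\|y(z)\|\le2\|z\|+\sqrt{2/\mu}$. Call block $i$ *visible at $z$* if $\|y_i(z)\|>\lambda^6$.

Let $Q$ be a $\lambda^3$-net of the ball of radius $1+1/\mu$ in $\mathbb R^K$, contained in that ball, with $|Q|\le(C/\lambda^4)^K$. A *move* replaces one block of $z$ that is visible at $z$ by an element of $Q$. Let $\mathcal Z$ be the set of vectors reachable from $0$ in at most $N$ moves.

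Each $z\in\mathcal Z$ has norm at most $\sqrt N(1+1/\mu)\le C\lambda^{-5/2}$. It therefore has at most $C\lambda^{-17}$ visible blocks. Counting sequences of moves gives

$$\log|\mathcal Z|\le C\lambda^{-3}\log(1/\lambda).$$

For fixed $x'$, the random variable $\|\nabla h_S(x')-\nabla h(x')\|$ has mean at most $n^{-1/2}$. Replacing one example changes it by at most $2/n$. Apply McDiarmid's inequality to it, apply Hoeffding's inequality to $h_S(x')$, and take a union bound. With probability at least $1-\delta$, every $z\in\mathcal Z$ satisfies

$$|h_S(x(z))-h(x(z))|\le\beta,\qquad\|\nabla h_S(x(z))-\nabla h(x(z))\|\le\beta,\tag{4}$$

where

$$\beta=C\sqrt{\frac{\lambda^{-3}\log(1/\lambda)+\log(1/\delta)}n}.$$

We work on this event from now on.

*Step 2: choosing a test point.* Fix $w$ as in the lemma. Write $x=\sigma(w)$, $y=x-\bar x$ and $r=\nabla f_S(w)+\lambda w$. Let $v$ be the orthogonal projection of $\nabla h_S(x)$ onto the centered vectors. Then $\|v\|\le1$ and $r_i=J(x_i)v_i+\lambda w_i$. Set

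$$\hat z=y+v/\mu.$$

Each block of $\hat z$ lies in the ball covered by $Q$.

On a small block, Taylor expansion gives $y_i=w_i/K+\mathcal O(\|w_i\|^2)$. Also, $v_i$ is the centered part of the vector $-A$ in (2), so

$$v_i=-K\lambda w_i+\mathcal O(\lambda\|w_i\|^2+\|r_i\|).$$

By the choice of $\mu$, the linear terms cancel in $\hat z_i$. Hence $\|\hat z_i\|\le C(\lambda\|w_i\|+\|r_i\|/\lambda)$. Using $\|w\|^2\le C/\lambda$ and $\|r\|\le\lambda^2$, we obtain

$$\sum_{i\text{ small}}\|\hat z_i\|^2\le C\lambda.\tag{5}$$

Now start from $z=0$. While some large block $i$ is visible at $z$ and has not been selected, select it and replace $z_i$ by a point of $Q$ nearest to $\hat z_i$. This process stops within $N$ moves, at some $z\in\mathcal Z$.

Write $x'=x(z)$ and $y'=y(z)$, and let $U$ be the set of large blocks that were never selected. By the stopping rule and (5),

$$z_i=0\ \text{ and }\ \|y_i'\|\le\lambda^6\quad\text{for }i\in U,\qquad\sum_{i\notin U}\|\hat z_i-z_i\|^2\le C\lambda+N\lambda^6\le C\lambda.\tag{6}$$

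*Step 3: the test point is close to $x$.* Put $d=\|x-x'\|$. Convexity of $h_S$ and optimality of $x'$ give

$$\langle\nabla h_S(x)-\nabla h_S(x'),x-x'\rangle\ge0,\qquad\langle\nabla h(x')+\mu(y'-z),x-x'\rangle\ge0.$$

Add these inequalities and use (4). Since $x-x'=y-y'$ is centered,

$$-\beta d\le\sum_{i=1}^m\langle v_i+\mu(y_i'-z_i),\,y_i-y_i'\rangle.\tag{7}$$

For $i\notin U$, the first argument equals $\mu(\hat z_i-z_i)-\mu(y_i-y_i')$. By (6), these terms sum to at most

$$C\lambda^{3/2}d-\mu\sum_{i\notin U}\|y_i-y_i'\|^2.$$

For $i\in U$, the term is at most $\langle v_i,y_i\rangle+C\lambda^6$. Lemma 3(b) with $u=\bar x$ gives

$$\langle v_i,y_i\rangle\le-c\lambda\|w_i\|^2+C\|r_i\|^2/\lambda.$$

Moreover, $\|y_i-y_i'\|^2\le2\|w_i\|^2+2\lambda^{12}$. Since $|U|\le N$ and $\|r\|\le\lambda^2$, these terms sum to at most

$$-c\lambda\sum_{i\in U}\|y_i-y_i'\|^2+C\lambda^3.$$

Substituting both estimates into (7) gives $c\lambda d^2\le(\beta+C\lambda^{3/2})d+C\lambda^3$. Therefore

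$$d\le C(\sqrt\lambda+\beta/\lambda).$$

By Assumption 2 and (4), both $|h(x)-h_S(x)|$ and $\|\nabla h(x)-\nabla h_S(x)\|$ are at most $2d+\beta$. The Jacobian of $\sigma$ has norm at most $1$, so the lemma follows. ∎

**Proof of Theorem 3.** Apply Lemma 2 with $\delta=1/n$. Since $n=\lambda^{-6}$ and $K\ge3$, its bound is at most $C\sqrt{\lambda\log n}\le C\lambda^{1/K}$.

Choose $t$ uniformly from $[T]$. The right side of (3) is at most $7/n$, so

$$\Pr\big(\|\nabla f_S(w^t)+\lambda w^t\|>\lambda^2\big)\le7\lambda^2.$$

Outside an event of probability at most $7\lambda^2+1/n$, Lemmas 1 and 2 therefore give

$$f(w^t)-f_S(w^*)\le C(1+\|w^*\|^2)\lambda^{1/K}.$$

On the exceptional event the left side is at most $1$. Taking expectations and using $\mathbb Ef_S(w^*)=f(w^*)$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

From now on $K=3$.

### C.1. A Smooth Maximum

We use the smoothing technique of Nesterov [14].

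**Lemma 4** *Let $\ell_k$ be finitely many affine functions and let $\eta_k>0$. Suppose that $\|\sum_ka_k\nabla\ell_k\|^2\le\Lambda\sum_k\eta_ka_k^2$ for all real coefficients $a_k$. Define*

$$\Phi(x)=\max_{\pi\ge0,\ \sum_k\pi_k\le1}\ \sum_k\Big(\pi_k\ell_k(x)-\frac{\eta_k}2\pi_k^2\Big).\tag{8}$$

*Then $\Phi$ is convex and nonnegative, and it vanishes wherever all $\ell_k\le0$. Its gradient is $\sum_k\pi_k\nabla\ell_k$, where $\pi$ is the unique maximizer, and this gradient is $\Lambda$-Lipschitz. If $\ell_j(x)<\ell_k(x)-\eta_k$ for some $k$, then $\pi_j=0$.*

*Proof.* Convexity, nonnegativity and the vanishing property follow from the definition. The gradient formula is Danskin's theorem.

Let $\pi,\pi'$ be the maximizers at $x,x'$. Adding their optimality conditions gives

$$\sum_k\eta_k(\pi_k-\pi_k')^2\le\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle.$$

The left side is at least $\|\nabla\Phi(x)-\nabla\Phi(x')\|^2/\Lambda$, which proves the Lipschitz bound.

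If $\pi_j>0$, moving mass from $j$ to $k$ is feasible. Optimality then requires $\ell_j-\eta_j\pi_j\ge\ell_k-\eta_k\pi_k$, and hence $\ell_j\ge\ell_k-\eta_k$. ∎

### C.2. The Dynamics of One Block

For a single block, write $x=\sigma(w)$, $p=x_1$ and $q=x_3$. With $\mathbf e_a$ denoting the standard basis, the negative gradients of $p$ and $q$ with respect to $w$ are

$$D=p(x-\mathbf e_1),\qquad E=q(x-\mathbf e_3).$$

In the next lemma, $D$ and $E$ are evaluated at the current point. The coefficients $a,b\ge0$ may change from step to step and may be arbitrarily large.

**Lemma 5** *Let a block start with $\|w\|_\infty\le1/4$.*

*(a) Let $0<\eta\le1$ and $P\ge2^{20}/\eta^2$. Suppose that a first phase consists of steps $aD$ with $\sum a\ge P$, and that a second phase consists of steps $aD+b(\eta E-D)$. From the end of the first phase onward, $p\le\eta$ for as long as the steps taken satisfy $\sum b\le2^{-13}\eta P^{5/4}$.*

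*(b) Under steps $-aD$, the probability $p$ is nondecreasing, and $p\ge1/2$ once $\sum a\ge8$.*

*Proof.* Put $\phi=w_2-w_1$, $\psi=w_3-w_1$ and $R=e^\phi+e^\psi=(1-p)/p$. In the coordinates $(\phi,\psi)$, the two directions are

$$D:\ \big(p(1-p+x_2),\ p(1-p+q)\big),\qquad E:\ \big(q(x_2-p),\ -q(x_2+2p)\big).\tag{9}$$

Both components of $D$ lie between $p(1-p)$ and $2p(1-p)$, and their sum is $3p(1-p)$. Initially $|\phi|,|\psi|\le1/2$ and $0.23<p<1/2$.

(a) In the first phase $p$ is nonincreasing. Each step increases $R$ by at least

$$R\,ap(1-p)=a(1-p)^2\ge a/4.$$

The total increases of $\phi$ and $\psi$ are within a factor of two of each other. At the end of the phase, therefore,

$$\max(\phi,\psi)\ge\log(P/8),\qquad\min(\phi,\psi)\ge\tfrac12\log(P/8)-\tfrac34\ge L:=\log(108/\eta).\tag{10}$$

Consider a second-phase step from a point with $\min(\phi,\psi)\ge L$. The larger of $x_2,q$ is at least $1/3$, and the smaller is at least $pe^L$. Thus $x_2q\ge36p/\eta$. For $\kappa\in\{0,5/6\}$, equation (9) shows that the step changes $\phi+\kappa\psi$ by at least

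$$b\big(\eta(1-\kappa)x_2q-6p\big)\ge0.$$

Hence $\phi$ and $\phi+\frac56\psi$ are nondecreasing up to and including the first time that $\min(\phi,\psi)<L$. Up to that time, $p\le e^{-\phi}\le e^{-L}\le\eta$.

If that time occurs, then $\psi<L$, because $\phi$ has not decreased. By (10), the quantity $\phi+\frac56\psi$ was at least $\frac54\log(P/8)-\frac58$ at the start of the phase. At that time we thus have

$$e^\phi\ge(P/8)^{5/4}e^{-5/8}(\eta/108)^{5/6}\ge2^{-11}\eta P^{5/4}.$$

By (9), every later step changes $\phi$ by at least $-3bp\ge-3be^{-\phi}$. Since $e^s\ge1+s$, it decreases $e^\phi$ by at most $3b$. Within the stated budget, $e^\phi\ge2^{-13}\eta P^{5/4}\ge1/\eta$. Hence $p\le\eta$.

(b) By (9), a step multiplies $R$ by at most $e^{-ap(1-p)}$, so $p$ is nondecreasing. While $p<1/2$, we have $p(1-p)\ge1/6$. Initially $R\le2\sqrt e$, and $2\sqrt e\,e^{-8/6}<1$. Thus $p\geq 1/2$ once $\sum a\ge8$. ∎

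### C.3. The Chain

**Lemma 6** *For every $M\ge2$, there is a convex function $\Phi:\Delta^m\to[0,1]$ with $m=\mathcal O(\log^6M)$, whose gradient has norm at most $1$ and is $4$-Lipschitz, such that the following hold.*

*(a) $\Phi(\sigma(w^*))=0$ for some $w^*$ with $\|w^*\|\le B:=2^{154}$.*

*(b) $\Phi(x)\ge1/4$ if the first coordinate of every block of $x$ is at most $1/2$.*

*(c) Gradient descent on $\Phi\circ\sigma$, from any $\|w^1\|_\infty\le1/4$ and with any $\gamma_t\ge0$, satisfies $\Phi(\sigma(w^t))\ge1/4$ whenever $\sum_{s<t}\gamma_s\le M$.*

*Proof.* For $k\geq0$, set

$$\eta_k=2^{-k-7},\qquad M_k=2^{300(9/8)^k}.$$

Let $H$ be the least index with $M_H\ge M$. We use groups of blocks numbered $0,\dots,H$. Group $0$ has $N_0=2^{305}$ blocks, and group $k\ge1$ has $N_k=1/\eta_k$ blocks. Since $(9/8)^6>2$, the total number of blocks is $\mathcal O(2^H)=\mathcal O(\log^6M)$.

Let $\bar p_k$ and $\bar q_k$ be the averages of the first and third probabilities over group $k$, and put $\bar p_{H+1}=0$. Define $\Phi$ by (8) with

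$$\ell_k=\frac14+8\eta_k-\bar p_k+\eta_k(\bar q_k+\bar p_{k+1})+\frac12\mathbf 1_{\{k=0\}},\qquad k=0,\dots,H.$$

We have $\ell_k\le1$ on $\Delta^m$ and $\|\nabla\ell_k\|^2\le2\eta_k$. The gradients with even indices have disjoint supports, and so do those with odd indices. Thus Lemma 4 applies with $\Lambda=4$, and the stated bounds on $\Phi$ and $\nabla\Phi$ follow.

(a) Let $w^*$ equal $(\log10,0,0)$ on each block of group $0$ and zero elsewhere. Then $\|w^*\|\le B$, $\bar p_0=5/6$, and $\bar p_k=1/3$ for $1\le k\le H$. Every $\ell_k$ is at most $-1/12+10/128<0$, so $\Phi=0$.

For (b) and (c), say that group $k$ *dominates* at $x$ if $\ell_k(x)\ge1/4+7\eta_k$. In that case $\Phi(x)\ge\ell_k(x)-\eta_k/2\ge1/4$. Also, every $j>k$ satisfies

$$\ell_j(x)\le\frac14+10\eta_j\le\frac14+5\eta_k<\ell_k(x)-\eta_k.$$

By Lemma 4,

$$\text{group }k\text{ dominates}\quad\Longrightarrow\quad\Phi\ge\frac14\ \text{ and }\ \pi_j=0\text{ for all }j>k.\tag{11}$$

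Group $k\ge1$ dominates if $\bar p_k\le\eta_k$. Group $0$ dominates if $\bar p_0\le1/2$, which proves (b).

(c) Let $\pi^t$ be the maximizer in (8) at $\sigma(w^t)$. Define

$$\tau_k(t)=\sum_{s<t}\gamma_s\pi_k^s,\qquad t_k=\min\{t:\tau_k(t)>M_k\},\qquad t_{-1}=1,$$

where the minimum of an empty set is $\infty$. We show by induction that, whenever $t_{k-1}$ is finite, $t_k>t_{k-1}$ and group $k$ dominates for $t_{k-1}\le t<t_k$.

For $k=0$, step $s$ moves each logit in group $0$ by at most $2\gamma_s\pi_0^s/N_0$. Before time $t_0$, these logits therefore have absolute value at most $1/4+1/16<\frac12\log2$. This gives $\bar p_0\le1/2$.

Now let $k\ge1$. At step $t$, each block in group $k$ moves by $aD+b(\eta_kE-D)$, where

$$a=\gamma_t\pi_{k-1}^t\eta_{k-1}\eta_k,\qquad b=\gamma_t\pi_k^t\eta_k.$$

By the induction hypothesis and (11), $\pi_k^t=0$ for all $t<t_{k-1}$. Thus $t_k>t_{k-1}$, and the steps before $t_{k-1}$ form a first phase in the sense of Lemma 5(a), with

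$$\sum a\ge P:=\eta_k^2M_{k-1}.$$

Bernoulli's inequality gives $M_{k-1}\ge2^{244+20k}=2^{104}\eta_k^{-20}$. It follows that $P\ge2^{20}/\eta_k^2$ and

$$M_k=M_{k-1}^{9/8}\le2^{-13}\eta_k^{5/2}M_{k-1}^{5/4}=2^{-13}P^{5/4}.$$

For $t_{k-1}\le t<t_k$, the steps before time $t$ have

$$\sum b=\eta_k\tau_k(t)\le2^{-13}\eta_kP^{5/4}.$$

Lemma 5(a) gives $p\le\eta_k$ in every block of group $k$. Hence group $k$ dominates, which completes the induction.

If $\sum_{s<t}\gamma_s\le M$, then $t<t_H$. For the least $k$ with $t<t_k$, group $k$ dominates at time $t$. Now (11) proves the claim. ∎

**Proof of Theorem 2.** Take $h=\Phi/4$. It satisfies Assumptions 1 and 2. A decay-free trajectory is gradient descent on $\Phi\circ\sigma$ with learning rates $\gamma_t/4$. Parts (a) and (c) of Lemma 6 give the result. ∎

## Appendix D. Proofs of Theorems 4, 5 and 6

**Proof of Theorem 4.** Let $N=n2^n$, and take $\Phi$ from Lemma 6 with $M=1600N$. Add $N$ new blocks, with first probabilities $p_1,\dots,p_N$. An example $\xi$ is a uniformly random subset of $[N]$.

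Let $\Psi_\xi$ be the function (8) built from the affine functions $p_j-1/3$ for $j\in\xi$, with all smoothing parameters equal to $1$. Put $\Psi_\emptyset=0$. Lemma 4 applies with $\Lambda=1$. Moreover, $0\le\Psi_\xi\le2/3$ and $\|\nabla\Psi_\xi\|\le1$. Define

$$h(x;\xi)=\frac14\left[\Phi(x)+\Psi_\xi(x)+\frac1{200}\Big(1-\frac1N\sum_{j=1}^Np_j\Big)\right].$$

The functions $\Phi$ and $\Psi_\xi$ act on disjoint blocks, so Assumptions 1 and 2 hold. Extend the point $w^*$ of Lemma 6 by zero. Then $f(w^*)=1/1200$.

With probability at least $1-(1-2^{-n})^N\ge1-e^{-n}$, some index $j^*$ belongs to none of the training examples. Fix such a dataset and index.

A fresh example contains $j^*$ with probability $1/2$. If it does and $p_{j^*}\ge1/2$, then taking $\pi_{j^*}=1/6$ in (8) gives $\Psi_\xi\ge1/72$. All three terms of the loss are nonnegative, so

$$\Phi\ge\frac14\ \text{ or }\ p_{j^*}\ge\frac12\quad\Longrightarrow\quad f(w)-f(w^*)\ge\frac1{576}-\frac1{1200}\ge\frac1{1200}.\tag{12}$$

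Consider any decay-free trajectory and any time $t$. Put $\tau=\sum_{s<t}\gamma_s/4$.

Suppose that $\tau\le M$. Every example has the same gradient on the blocks of $\Phi$, so Lemma 6(c) gives $\Phi\ge1/4$.

Suppose that $\tau>M$. Each training loss depends on block $j^*$ only through the linear term. This block therefore takes steps $-aD$ with $\sum a=\tau/(200N)>8$. Lemma 5(b) gives $p_{j^*}\ge1/2$.

In both cases (12) applies. ∎

**Proof of Theorem 5.** Take $\Phi$ from Lemma 6 with $M=48n\Gamma$, and add $n$ new blocks with first probabilities $p_1,\dots,p_n$. Let $\xi=(j,\zeta)$ be uniform on $[n]\times\{-1,1\}$, and define

$$h(x;\xi)=\frac14\left[\Phi(x)+1+\frac12\Big(p_j-\frac13\Big)^2-\zeta\Big(p_j-\frac13\Big)\right].$$

Assumptions 1 and 2 hold. The point $w^*$ of Lemma 6, extended by zero, minimizes the population risk, and

$$f(w)-f(w^*)=\frac{\Phi(\sigma(w))}4+\frac1{8n}\sum_{j=1}^n\Big(p_j-\frac13\Big)^2.\tag{13}$$

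Let $t^*$ be the first time at which $\sum_{s<t^*}\gamma_s/4>M$. This time is deterministic. Before it, the excess risk is at least $1/16$ by Lemma 6(c). We may therefore assume that $t^*$ is finite.

Fix $j$. With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one training example has index $j$ and that example has $\zeta=1$. Condition on such a dataset. Block $j$ moves only when this example is drawn, and it then takes a step $-aD$ with

$$a=\frac{\gamma_s}4\Big(\frac43-p_j\Big)\ge\frac13\cdot\frac{\gamma_s}4.$$

Let $Y$ be the sum of $\gamma_s/4$ over the draws of this example before $t^*$. Then $\mathbb EY\ge48\Gamma$ and $\operatorname{Var}Y\le\Gamma\,\mathbb EY$. By Chebyshev's inequality, $Y\ge\mathbb EY/2\geq24$ with probability at least $11/12$. On that event, Lemma 5(b) gives $p_j\ge1/2$ at all times $t\ge t^*$.

Let $V$ be the fraction of the new blocks for which $p_j\ge1/2$ at all times $t\ge t^*$. We have shown that $\mathbb EV\ge11/(24e)\ge1/6$. By (13), the excess risk is at least $V/288$ from time $t^*$ onward. Before that time it is at least $1/16\ge V/288$. Its infimum over time thus has expectation at least $1/1728>1/2000$. ∎

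**Proof of Theorem 6.** Work on the event from the proof of Theorem 4. On block $j^*$, every training gradient has the strict sign pattern $(-,+,+)$ at every point. Since $\theta_t<1$, the same holds for every momentum vector $\boldsymbol m^t$ with $t\geq1$.

Define $\rho_1=0$ and $\rho_{t+1}=\alpha_t\rho_t+\gamma_t$. By induction,

$$w_{j^*}^t=\rho_t(1,-1,-1),\qquad\|w^t\|_\infty\le\rho_t.$$

The first probability of every block is therefore at most $1/(1+2e^{-2\rho_t})=p_{j^*}$. Either $p_{j^*}\ge1/2$, or Lemma 6(b) gives $\Phi\ge1/4$. In both cases (12) applies. ∎
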